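# A Finiteness Principle for Differential Privacy on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mechanisms with two outputs, whether given accuracy requirements are compatible with differential privacy (DP) can be decided by examining the datasets two at a time. We prove the corresponding statement for any number $k$ of outputs. Suppose that each dataset comes with a convex set of acceptable output distributions. If every $2^{k-1}$ datasets can be served privately, then one mechanism serves all of them, with the privacy guarantee weakened to its version for groups of a size that depends only on $k$. No accuracy is lost. The result holds uniformly over all privacy definitions that are convex and closed under post-processing, including pure, approximate, Rényi, concentrated and Gaussian DP. The number $2^{k-1}$ cannot be lowered, even for pure DP on the hypercube. If a small fixed loss of accuracy is allowed, then $k$ datasets suffice and the best possible group size is $\Theta(k)$.

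## I. Introduction

Differential privacy [2] and its variants [3], [4], [5] require a mechanism to behave similarly on neighboring datasets. A basic question is which accuracy guarantees are compatible with this requirement. The question is global, since one mechanism must be specified on a huge graph of datasets. Proofs of impossibility, on the other hand, usually exhibit a family of datasets that cannot all be served at once [7], [8]. How large does such a family ever need to be?

For binary mechanisms, Torkamani, Ebrahimi, Sadeghi, D'Oliveira and Médard [1] showed that pairs are enough. A mechanism prescribed on a boundary hitting set has a private extension exactly when every two prescribed datasets satisfy the group privacy inequalities. Their argument covers every utility that is monotone in the probabilities of correct answers, and every privacy condition given by what they call a suitable pair. They leave open how to treat more than two outputs. Optimal non-binary mechanisms are known for homogeneous boundary conditions, and need not exist otherwise [9], [10]. Other work extends a mechanism whose distributions have already been chosen on a subset [11], [12]. To our knowledge, no criterion involving boundedly many datasets was known for general accuracy requirements with three or more outputs.

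We give such a criterion. In the coloring language of [1], each vertex receives a list, namely a convex set of acceptable distributions on $k$ colors. Theorem 1 says that a private coloring from these lists exists, up to a bounded loss of privacy, as soon as one exists on every $2^{k-1}$ vertices. Thus every impossibility result has a witness whose size depends only on the number of outputs.

The closest earlier result comes from analysis. Fefferman and Shvartsman [13] proved that convex compact subsets of $\mathbb R^m$, indexed by a metric space, have a Lipschitz selection up to a constant $C(m)$ if every $2^m$ of them do. Their theorem concerns a norm, and privacy is not measured by a norm. It applies to pure DP when all acceptable probabilities are bounded below, but the loss then depends on that bound. Taking logarithms does not help, because it destroys the convexity of the lists. Nor is convexity of the privacy constraint enough, as Example 2 shows. We prove the principle up to the boundary of the simplex, with one constant for all privacy definitions.

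### A. Main Contributions

- Theorem 1 is the finiteness principle, with $2^{k-1}$ datasets and no loss of accuracy.
- Algorithm 1 is a $k$-output counterpart of the feasibility test in [1]. By Theorem 2, its $2(k-1)$ rounds of propagation decide feasibility up to groups of size $k^{O(k)}$.
- Theorem 3 shows that $2^{k-1}$ is optimal, and that tests on any fixed number of datasets lose a factor $\Omega(k)$. Theorem 4 matches the latter bound when a small loss of accuracy is allowed.
- Proposition 1 shows that every convex privacy definition closed under post-processing is determined by a suitable pair, up to groups of size $2k$. This confirms a suggestion of [1] about the reach of suitable pairs.

The outline of our main proof, an induction on dimension followed by patching, is that of [13], [14]. Their argument for general metric spaces passes through trees and Steiner-type points in a normed space. We replace these steps by a slicing lemma and a patching procedure for privacy distances. Lemmas 6 and 7 adapt arguments of [14] and [15], and the rounds of Algorithm 1 are analogues of the balanced refinements of [16].

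### B. Paper Organization

Section II states the problem and the results, and Section III contains the proofs. Section IV shows that the post-processing axiom cannot be dropped. Section V discusses the dependence on $k$.

## II. Main Results

### A. Privacy Notions

The datasets are the vertices of a finite connected graph $\mathcal G(V,E)$, with neighborhood relation $\sim$ and shortest path distance $\operatorname{dist}$. The output space is $Q=\{1,\dots,k\}$ with $k\ge2$. We write $\Delta$ for the simplex of distributions on $Q$, and $e_1,\dots,e_k$ for its vertices. A mechanism is a map $\mathcal M:V\to\Delta$.

The following axioms are in the spirit of Kifer and Lin [6].

**Definition 1 (Privacy Notion).** A *privacy notion* is a closed set $\mathcal R\subseteq\Delta\times\Delta$ with three properties.

1. $\mathcal R$ is symmetric and contains every pair $(p,p)$.
2. $\mathcal R$ is convex.
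3. If $(p,q)\in\mathcal R$ and $P$ is a $k\times k$ stochastic matrix, then $(pP,qP)\in\mathcal R$.

A mechanism is *$\mathcal R$-private* if $(\mathcal M(u),\mathcal M(v))\in\mathcal R$ whenever $u\sim v$.

Examples are $(\varepsilon,\delta)$-DP, Rényi DP [3], zero-concentrated DP (zCDP) [4] and $f$-DP [5], with the defining inequalities imposed in both directions.

Let $\mathcal R^n$ be the set of pairs joined by a chain of $n$ steps in $\mathcal R$. This is the guarantee that $\mathcal R$ gives to groups of size $n$, and it is again a privacy notion. The *privacy distance* is
$$D(p,q)=\min\{n\ge0:(p,q)\in\mathcal R^n\},$$
with value $\infty$ if there is no chain. It satisfies the triangle inequality, and its sublevel sets are closed and convex.

### B. Accuracy Requirements as List Colorings

**Definition 2 (Specification).** A *specification* $K$ assigns to each dataset $v$ a nonempty closed convex set $K_v\subseteq\Delta$. A mechanism *meets $K$ on $H\subseteq V$* if $\mathcal M(v)\in K_v$ for all $v\in H$. It *meets $K$* if it does so on $V$.

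A specification can bound the probability of a wrong answer, bound one or several expected losses, or prescribe $\mathcal M(v)$ completely. The reasonable utilities of [1] are monotone functions of the probabilities of correct answers. Knowing which specifications can be met therefore determines the optimal value of all of them at once.

**Definition 3 (Feasible Set).** Let $\lambda$ be a positive integer. A set $H\subseteq V$ is *$\lambda$-feasible* if there are $p_v\in K_v$, $v\in H$, with
$$D(p_u,p_v)\le\lambda\operatorname{dist}(u,v)\qquad\text{for all }u,v\in H.$$
It is *feasible* if it is $1$-feasible.

If an $\mathcal R$-private mechanism meets $K$ on $H$, then $H$ is feasible. For $k=2$, the shortest path formula of [1] gives a converse: if all pairs are feasible, then an $\mathcal R$-private mechanism meets $K$. This fails for three outputs.

**Example 1.** Let $\mathcal G$ be a star with three leaves, let $k=3$, and let $\mathcal R$ be pure $(\log2)$-DP. Require leaf $i$ to output $i$ with probability at least $3/4$. Leaves 1 and 2 can use $(\frac34,\frac14,0)$ and $(\frac14,\frac34,0)$, with $(\frac12,\frac12,0)$ at the center. By symmetry, all pairs are feasible. Serving all three leaves, however, would force the center to give probability at least $3/8$ to each output.

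### C. Characterizing Achievable Specifications

**Theorem 1.** *For every $k\ge2$ there is an integer $\gamma=\gamma(k)$ such that the following holds for every privacy notion $\mathcal R$, every graph $\mathcal G$ and every specification $K$. If every set of at most $2^{k-1}$ datasets is feasible, then some $\mathcal R^\gamma$-private mechanism meets $K$.*

The standard group privacy bounds [4], [5] translate this to the usual definitions.

**Corollary 1.** *Suppose that for every set $H$ of at most $2^{k-1}$ datasets, some $(\varepsilon,\delta)$-DP mechanism meets $K$ on $H$. Then some $\big(\gamma\varepsilon,\ \delta\sum_{i<\gamma}e^{i\varepsilon}\big)$-DP mechanism meets $K$. Likewise, $\mu$-Gaussian DP becomes $\gamma\mu$-Gaussian DP, and $\xi$-zCDP becomes $\gamma^2\xi$-zCDP.*

Now fix any loss function on $V\times Q$. Let $\mathrm{Risk}_H(\mathcal R)$ be the minimum, over $\mathcal R$-private mechanisms, of the largest expected loss on a dataset in $H$.

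**Corollary 2.** *For every loss function and privacy notion,*
$$\mathrm{Risk}_V(\mathcal R^\gamma)\ \le\ \max_{1\le|H|\le2^{k-1}}\mathrm{Risk}_H(\mathcal R)\ \le\ \mathrm{Risk}_V(\mathcal R).$$

To see this, apply Theorem 1 to the specification that bounds every expected loss by the middle quantity.

Theorem 1 is derived from the following test.

> **Algorithm 1: The Propagation Test**
>
> **Input:** Graph $\mathcal G$, privacy notion $\mathcal R$, specification $K$.
>
> Set $K_v^0=K_v$ for all $v$.
>
> **For** $s=0,\dots,2k-3$ and all $v\in V$, set
> $$K_v^{s+1}=\{p\in K_v^s:\ \text{for each }u\in V\text{ some }q\in K_u^s\text{ has }D(p,q)\le\operatorname{dist}(u,v)\}.$$
>
> **Return** "reject" if some $K_v^{2k-2}$ is empty, and "accept" otherwise.

In Example 1, the first round empties the list at the center.

**Theorem 2.** *There is an integer $\Lambda(k)=k^{O(k)}$ with the following property. If Algorithm 1 rejects, then no $\mathcal R$-private mechanism meets $K$. If it accepts, then some $\mathcal R^{\Lambda(k)}$-private mechanism meets $K$. It accepts whenever every set of at most $k^{2k}$ datasets is feasible.*

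The next theorem gives lower bounds in the most standard setting, pure DP on a hypercube with the Hamming distance.

**Theorem 3.**

*(a) For every $k\ge2$ and $\gamma\ge1$, there are a hypercube, a number $\varepsilon>0$ and a specification $K$ with the following property. For each set $H$ of fewer than $2^{k-1}$ datasets, some $\varepsilon$-DP mechanism meets $K$ on $H$. Yet no $\gamma\varepsilon$-DP mechanism meets $K$.*

*(b) For every $k\ge4$ and $N\ge1$, there are a hypercube, a number $\varepsilon>0$ and a specification $K$ with the following property. For each set $H$ of at most $N$ datasets, some $\varepsilon$-DP mechanism meets $K$ on $H$. Yet if an $\varepsilon'$-DP mechanism is within total variation distance $1/15$ of $K_v$ at every $v$, then $\varepsilon'\ge\lfloor k/2\rfloor\,\varepsilon/40$.*

When the specification only has to be met approximately, the loss in part (b) is attained.

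**Theorem 4.** *Let $\eta>0$, and suppose that every set of at most $k$ datasets is feasible. Then there is an $\mathcal R^{\lceil4(k-1)/\eta\rceil}$-private mechanism that is within total variation distance $\eta$ of $K_v$ at every $v$.*

### D. Suitable Pairs

In [1], a *suitable pair* consists of nondecreasing functions $L,U:[0,1]\to[0,1]$ such that
$$L(a)\le a\le U(a),\qquad L(U(a))\le a\le U(L(a)),\qquad U(a)\le1-L(1-a).$$
Every privacy notion induces one. Let
$$\mathcal B=\{(a,b)\in[0,1]^2:(ae_1+(1-a)e_2,\ be_1+(1-b)e_2)\in\mathcal R\},$$
and let $L(a)$ and $U(a)$ be the least and greatest $b$ with $(a,b)\in\mathcal B$.

We only need $L$ on $[0,1/2]$, so we rescale it. For $a\in[0,1]$ put
$$S(a)=2L(a/2),\qquad h(a)=a-S(a).$$
We think of $S$ as one step downward and of $h$ as the length of that step. Writing $S^n$ for the $n$-th iterate, define
$$\rho(a,b)=\min\{n\ge0:S^n(a)\le b\text{ and }S^n(b)\le a\}\in\mathbb N\cup\{\infty\}.$$
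For vectors $p,q\in[0,1]^k$, put $\rho(p,q)=\max_i\rho(p_i,q_i)$.

**Proposition 1.** *$(L,U)$ is a suitable pair, and $\rho(p,q)\le D(p,q)\le2k\,\rho(p,q)$ for all $p,q\in\Delta$.*

It therefore suffices to work with $\rho$. Let $(X,d)$ be a finite metric space with integer distances, and let $F_x\subseteq\Delta$, $x\in X$, be compact convex sets. Their *refinements* are $F_x^0=F_x$ and
$$F_x^{s+1}=\{p\in F_x^s:\ \text{for each }y\in X\text{ some }q\in F_y^s\text{ has }\rho(p,q)\le d(x,y)\}.$$
The following lemma is the main step of the paper.

**Lemma 1.** *Assume that $h$ is not identically zero. Suppose that the sets $F_x$ consist of strictly positive vectors and lie in a common affine subspace of dimension $m\le k-1$. If $F_x^{2m}\ne\emptyset$ for all $x$, then there are $f(x)\in F_x$ with*
$$\rho(f(x),f(y))\le\Lambda_m\,d(x,y)\qquad\text{for all }x,y\in X,$$
*where $\Lambda_0=0$ and $\Lambda_m=44k\,\Lambda_{m-1}+4224\,k^2(165k)^{2k}$.*

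Wherever the refined lists are wide, we fix the probability of one output, which lowers the dimension. We then blend the resulting partial mechanisms. These are indexed by positions in the simplex, so only boundedly many of them are active at any dataset, whatever the graph.

## III. Proofs

We use Helly's theorem in the following form: a family of compact convex subsets of $\Delta$ has a common point if any $k$ or fewer of its members do.

### A. Intermediate Lemmas

**Lemma 2.** *The functions $L$ and $S$ are continuous, convex and nondecreasing, and they vanish at $0$. The function $h$ is nonnegative and nondecreasing, and $h(a)/a$ is nonincreasing.*

*Proof.* The set $\mathcal B$ is closed, convex and symmetric, and it contains the diagonal. Exchanging outputs 1 and 2 shows that it is invariant under $(a,b)\mapsto(1-a,1-b)$.

Hence $L$ is convex and lower semicontinuous, and so continuous. Since $0\le L(a)\le a$, it vanishes at $0$ and is nondecreasing. The same holds for $S$. It follows that $h$ is nonnegative and concave with $h(0)=0$, so $h(a)/a$ is nonincreasing.

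Let $a\le b\le1/2$. The set $\mathcal B$ contains $(a,L(a))$ and $(1-L(a),1-a)$. The segment between these points contains $(b,L(a)+b-a)$. Thus $b-L(b)\ge a-L(a)$, which shows that $h$ is nondecreasing. ∎

**Lemma 3.** *The function $\rho$ is a metric, possibly with infinite values, and has the following properties.*

1. *For $\theta\in[0,1]$ and vectors $p,p',q,q'$,*
$$\rho\big((1-\theta)p+\theta q,\ (1-\theta)p'+\theta q'\big)\le\max\{\rho(p,p'),\rho(q,q')\}.$$
*The sublevel sets of $\rho$ are closed, and its balls in $[0,1]^k$ are closed boxes.*
2. *If $a\le b\le c$, then $\rho(a,c)$ is at least each of $\rho(a,b)$, $\rho(b,c)$ and $\rho(a,b)+\rho(b,c)-1$.*
3. *If $a\le b$ and $\rho(a,b)=n<\infty$, then $(n-1)h(a)\le b-a\le n\,h(b)$. Moreover, $a$ and $b$ are joined inside $[a,b]$ by $n$ steps of $\rho$-length at most one.*
4. *If $h\not\equiv0$, then $h>0$ on $(0,1]$, and the* level *$\ell(a)=\rho(a,1)$ is finite for $a>0$. For $a,b>0$,*
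$$|\ell(a)-\ell(b)|\le\rho(a,b)\le|\ell(a)-\ell(b)|+1.$$

*Proof.* The triangle inequality follows from the monotonicity of $S$. Property 1 holds because $S^n$ is convex and continuous.

For $a\le b$, the value $\rho(a,b)$ is the least $n$ with $S^n(b)\le a$. This gives the first two bounds in property 2. For the third, suppose $n=\rho(a,b)$ and $n'=\rho(b,c)$ are positive and finite. Then $S^{n+n'-2}(c)\ge S^{n-1}(b)>a$, so $\rho(a,c)\ge n+n'-1$.

For property 3, follow the sequence $b,S(b),S^2(b),\dots$. Every step has length at most $h(b)$. The first $n-1$ steps stay above $a$, so each has length at least $h(a)$. The points $\max\{S^l(b),a\}$, $0\le l\le n$, form the required chain.

For property 4, positivity of $h$ follows from the two monotonicity statements in Lemma 2. Hence $S^n(1)\to0$, and levels are finite. The two inequalities follow from the triangle inequality and property 2. ∎

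By property 1, the refinements $F_x^s$ are compact and convex. The next lemma gives one schedule of weights that moves gradually from $p$ to $q$, simultaneously for all $p,q$ in a ball.

**Lemma 4 (Blending).** *For every $\rho$-ball of integer radius $n\ge1$ there are weights $0=\theta_0\le\theta_1\le\dots\le\theta_{4kn}=1$ such that, for all $p,q$ in the ball and all $l$,*
$$\rho\big((1-\theta_l)p+\theta_lq,\ (1-\theta_{l+1})p+\theta_{l+1}q\big)\le1.$$

*Proof.* The ball is a box $\prod_i[a_i,b_i]$ with $\rho(a_i,b_i)\le2n$. By Lemma 3(3), for each $i$ there is a partition of $[0,1]$ into at most $2n$ intervals, on each of which $t\mapsto(1-t)a_i+tb_i$ moves by $\rho$-distance at most one.

Take the common refinement of these $k$ partitions and their reflections under $t\mapsto1-t$. It has at most $4kn$ intervals, and we repeat weights if it has fewer. The inequality holds in coordinate $i$ whenever $p_i,q_i\in\{a_i,b_i\}$. Every other pair $(p_i,q_i)$ is a convex combination of these four, so Lemma 3(1) completes the proof. ∎

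The next lemma allows us to fix one coordinate while losing only an absolute constant.

**Lemma 5 (Slicing).** *Let $W\ge4$ be an even integer, and let $a,b\in[0,1]^k$ satisfy $\rho(a,b)=8W$. There are a coordinate $j$ and a number $c$ with the following property. Whenever $\rho(a',a)\le W$ and $\rho(b',b)\le W$, the segment $[a',b']$ meets the hyperplane $\{p:p_j=c\}$ in exactly one point $\pi(a',b')$. For any two such pairs,*
$$\rho\big(\pi(a',b'),\pi(a'',b'')\big)\le44\max\{\rho(a',a''),\rho(b',b'')\}.$$

*Proof.* Choose $j$ with $\rho(a_j,b_j)=8W$. Exchanging $a$ and $b$ if necessary, assume $a_j<b_j$. Put $c=S^{6W}(b_j)$, so that $a_j<c<b_j$, $\rho(a_j,c)=2W$ and $\rho(c,b_j)=6W$.

Let $\alpha$ and $\beta$ be the $j$-th coordinates of an admissible pair. By Lemma 3(2) and the triangle inequality,
$$\alpha<c<\beta,\qquad W\le\rho(\alpha,c)\le3W,\qquad\rho(c,\beta)\ge5W.$$
Lemma 3(3) gives $c-\alpha\le3Wh(c)\le\beta-c$. So the segment crosses the hyperplane once, and the weight of its second endpoint at the crossing is
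$$\theta=\frac{c-\alpha}{\beta-\alpha}\in(0,1/2].$$

Balls are boxes, so by Lemma 3(3) we can pass from one admissible pair to another by moving one endpoint one step at a time. It suffices to show that each such step moves $\pi$ by at most $22$.

Let $(a',b')$ and $(a'',b'')$ differ by one step. Denote their $j$-th coordinates by $\alpha',\beta'$ and $\alpha'',\beta''$, and their weights by $\theta'$ and $\theta''$. We may assume $\theta'\le\theta''$, and we put $\mu=\theta''/\theta'$. We claim that
$$\theta'\mu^{W/2}\le1.\tag{1}$$

**Case 1** ($b'=b''$). Here $\alpha''\le\alpha'\le\alpha''+h(\alpha')$. By Lemma 3(3),
$$\mu\le\frac{c-\alpha''}{c-\alpha'}\le1+\frac{h(\alpha')}{c-\alpha'}\le1+\frac1{W-1}.$$
Thus $\mu^{W/2}\le e^{2/3}<2$, and (1) follows from $\theta'\le1/2$.

**Case 2** ($a'=a''$). Write $\alpha=\alpha'$. Here $S(\beta')\le\beta''\le\beta'$. Put $y_l=S^l(\beta')$, so that $y_l>c$ for $l\le W$. By Lemma 2, $h(y)/(y-\alpha)$ is nonincreasing for $y>\alpha$. Hence for $l<W$,
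$$\frac{y_{l+1}-\alpha}{y_l-\alpha}=1-\frac{h(y_l)}{y_l-\alpha}\le\frac{y_1-\alpha}{y_0-\alpha}\le\frac{\beta''-\alpha}{\beta'-\alpha}=\frac1\mu.$$
Multiplying these inequalities gives $\theta'\le(y_W-\alpha)/(y_0-\alpha)\le\mu^{-W}$, which implies (1).

Now put $p(t)=(1-t)a''+tb''$. By (1), the numbers $t_l=\theta'\mu^l$, $0\le l\le W/2$, lie in $[0,1]$. Mixing the pair $(p(t_l),p(t_{l+1}))$, with weight $\mu^{-l}$, with the pair $(a'',a'')$ produces $(p(\theta'),p(\theta''))$. So for each coordinate $i$ and each $l<W/2$, Lemma 3(1) gives
$$\rho\big(p_i(t_l),p_i(t_{l+1})\big)\ge\rho\big(p_i(\theta'),p_i(\theta'')\big).$$
The function $p_i(t)$ is monotone. Summing over $l$ and using Lemma 3(2),
$$\frac W2\Big(\rho\big(p_i(\theta'),p_i(\theta'')\big)-1\Big)\le\rho(a_i'',b_i'')\le10W.$$
Therefore $\rho(p(\theta'),p(\theta''))\le21$. Finally, $p(\theta'')=\pi(a'',b'')$, and $\rho(\pi(a',b'),p(\theta'))\le1$ by Lemma 3(1). ∎

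The last two lemmas use only the convexity of the sets $\mathcal R^n$.

**Lemma 6.** *If every set of at most $k^{2k}$ datasets is feasible, then Algorithm 1 accepts.*

*Proof.* Let $A(v,H)$ be the set of values $p_v$ that occur in solutions of Definition 3, with $\lambda=1$, on $H\cup\{v\}$. It is compact and convex. Put
$$\Gamma_n(v)=\bigcap_{|H|\le n}A(v,H).$$
If all sets of at most $kn+1$ datasets are feasible, then any $k$ of these sets meet. In that case $\Gamma_n(v)\ne\emptyset$ by Helly's theorem.

Let $p\in\Gamma_{kn+1}(v)$ and $u\in V$. Consider the sets
$$A(u,H)\cap\{q:D(p,q)\le\operatorname{dist}(u,v)\},\qquad|H|\le n.$$
Any $k$ of them meet, because $p\in A(v,H_1\cup\dots\cup H_k\cup\{u\})$. So some $q\in\Gamma_n(u)$ has $D(p,q)\le\operatorname{dist}(u,v)$.

Define $n_0=0$ and $n_{s+1}=kn_s+1$. By induction, $\Gamma_{n_s}(v)\subseteq K_v^s$. Since $n_{2k-1}\le k^{2k}$, the sets $K_v^{2k-2}$ are nonempty. ∎

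**Lemma 7.** *Let $n\ge2^{k-1}$. If every set of at most $n$ datasets is $\lambda$-feasible, then every set of at most $n+1$ datasets is $4n\lambda$-feasible.*

*Proof.* Let $|H|=n+1$. Any $A\subseteq H$ with at least two points splits into two nonempty parts at distance at least $\operatorname{diam}(A)/n$. Otherwise any two of its points would be joined by at most $n$ shorter hops, which is impossible for a pair attaining the diameter.

Starting from $A_0=H$, split $A_{i-1}$ in this way. Call the smaller part $B_i$ and the larger part $A_i$, and stop when $A_t=\{x\}$. Each split keeps at least half of the points, so $t\ge k$. For $u\in B_i$ and $v\in B_j$ with $i<j$,
$$\operatorname{dist}(u,x)+\operatorname{dist}(x,v)\le2\operatorname{diam}(A_{i-1})\le2n\operatorname{dist}(u,v).\tag{2}$$

Let $C_0=K_x$. For $1\le i\le t$, let $C_i$ be the set of $p_x\in\Delta$ for which there are $p_u\in K_u$, $u\in B_i$, such that $D(p_u,p_v)\le2\lambda\operatorname{dist}(u,v)$ on $B_i\cup\{x\}$. These sets are compact and convex. Any $k$ of them omit at least one index.

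- If an index $i\ge1$ is omitted, a solution on $H\setminus B_i$ gives a common point.
- If the index $0$ is omitted, take a solution on $H\setminus\{x\}$ and let $x'$ be the point of that set nearest to $x$. Then $p_{x'}$ is a common point, because $\operatorname{dist}(x',u)\le2\operatorname{dist}(x,u)$ for all $u\in H\setminus\{x\}$.

By Helly's theorem, some $p_x$ lies in all of $C_0,\dots,C_t$. Combine the corresponding solutions on the sets $B_i$. By (2), they show that $H$ is $4n\lambda$-feasible. ∎

### B. Proof of Proposition 1

The symmetries of $\mathcal B$ give $U(a)=1-L(1-a)$, so $U$ is nondecreasing. They also show that $(U(a),a)$ and $(L(a),a)$ lie in $\mathcal B$, which gives $L(U(a))\le a\le U(L(a))$. Since $\mathcal B$ contains the diagonal, $(L,U)$ is a suitable pair.

Let $(p,q)\in\mathcal R$. Post-process by sending output $i$ to output 1 with probability $1/2$, and sending all remaining probability to output 2. Then $(p_i/2,q_i/2)\in\mathcal B$, so $\rho(p_i,q_i)\le1$. The triangle inequality now gives $\rho\le D$.

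Conversely, let $\rho(p,q)=n<\infty$. By Lemma 3(3), $p_i/2$ and $q_i/2$ are joined by $n$ steps in $\mathcal B$. Fix $\nu\in\Delta$, and post-process this chain by sending output 1 to $e_i$ and output 2 to $\nu$. We obtain
$$\Big(\tfrac{p_i}2e_i+\big(1-\tfrac{p_i}2\big)\nu,\ \ \tfrac{q_i}2e_i+\big(1-\tfrac{q_i}2\big)\nu\Big)\in\mathcal R^n.$$
Averaging over $i$ gives
$$\Big(\tfrac1{2k}p+\big(1-\tfrac1{2k}\big)\nu,\ \ \tfrac1{2k}q+\big(1-\tfrac1{2k}\big)\nu\Big)\in\mathcal R^n.$$
For $\nu=p+\frac l{2k-1}(q-p)$ with $0\le l\le2k-1$, this pair consists of $p+\frac l{2k}(q-p)$ and $p+\frac{l+1}{2k}(q-p)$. Hence $D(p,q)\le2kn$. ∎

### C. Proof of Lemma 1

We use induction on $m$. If $m=0$, all the sets equal the same single point. Let $m\ge1$. All diameters and balls in $[0,1]^k$ refer to $\rho$.

**Part 1 (The local scale).** Choose $a_x\in F_x^{2m}$ for each $x$, and define
$$r(x)=\min_{z\in X}\big(\operatorname{diam}F_z^{2m-1}+2d(x,z)\big).$$
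This is finite by Lemma 3(4) and compactness, and $|r(x)-r(y)|\le2d(x,y)$. If $z$ attains the minimum for $x$, then $a_x$ and $a_y$ are within $d(x,z)$ and $d(y,z)$ of points of $F_z^{2m-1}$. Therefore
$$\rho(a_x,a_y)\le r(x)+d(x,y).\tag{3}$$

Call $x$ *wide* if $r(x)\ge32k$. For a wide point, let $R=R(x)\ge1$ be the power of two with $32kR\le r(x)<64kR$, and put $W=2kR$. Thus $16W\le r(x)<32W$ and $4R\le W$.

The convex set $F_x^{2m-1}$ contains $a_x$ and has diameter at least $r(x)$. So it contains a point at distance at least $8W$ from $a_x$. On the segment to that point, $h$ is bounded below in every coordinate, so sufficiently close points have $\rho$-distance at most one. The distance from $a_x$ therefore skips no integer along the segment, and we can choose
$$b_x\in F_x^{2m-1}\quad\text{with}\quad\rho(a_x,b_x)=8W.$$

The *type* of a wide point $x$ consists of $R$ and the $2k$ integers $\lfloor\ell((a_x)_i)/R\rfloor$ and $\lfloor\ell((b_x)_i)/R\rfloor$. By Lemma 3(4), wide points $x,x'$ of the same type satisfy $\rho(a_x,a_{x'})\le R$ and $\rho(b_x,b_{x'})\le R$.

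**Part 2 (A partial solution for each type).** Fix a type $T$ that occurs, with its values $R$ and $W$. Let $X_T$ be the set of points of type $T$, and put
$$Y_T=\{y\in X:d(y,X_T)\le2R\}.$$
Let $(a,b)$ be the pair $(a_x,b_x)$ of one fixed $x\in X_T$, and take $j$, $c$ and $\pi$ from Lemma 5. For $y\in Y_T$ define
$$G_y=\{p\in F_y:p_j=c,\ \rho(p,a)\le9W\}.$$
The given affine subspace contains $a$ and $b$, and $a_j\ne b_j$. So the sets $G_y$ lie in a common affine subspace of dimension $m-1$.

We show that they survive $2m-2$ refinements for the metric $44k\,d$ on $Y_T$. For $0\le s\le2m-2$, let
$$C_y^s=\big\{\pi(a',b'):\ a',b'\in F_y^s,\ \ \max\{\rho(a',a),\rho(b',b)\}\le(2m+1-s)R\big\}.$$
This is well defined because $(2m+1)R\le W$. We have $C_y^{s+1}\subseteq C_y^s$. Also $C_y^0\subseteq G_y$, since $F_y$ and the ball of radius $9W$ around $a$ are convex and contain $a'$ and $b'$.

Each $C_y^{2m-2}$ is nonempty. Indeed, take $x\in X_T$ with $d(x,y)\le2R$. Since $a_x,b_x\in F_x^{2m-1}$, there are points of $F_y^{2m-2}$ within $2R$ of them, and hence within $3R$ of $a$ and $b$.

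Now let $p=\pi(a',b')\in C_y^{s+1}$ and $z\in Y_T$.

- If $d(y,z)\le R$, choose $a'',b''\in F_z^s$ within $d(y,z)$ of $a',b'$. Then $\pi(a'',b'')\in C_z^s$, and by Lemma 5 this point is within $44\,d(y,z)$ of $p$.
- If $d(y,z)>R$, every point of $C_z^s$ is within $18W=36kR\le36k\,d(y,z)$ of $p$.

By induction on $s$, the set $C_y^s$ lies in the $s$-th refinement of $G_y$ for the metric $44k\,d$. The induction hypothesis on $m$ now provides $g_T(y)\in G_y$ with
$$\rho(g_T(y),g_T(z))\le\Lambda'\,d(y,z)\quad\text{on }Y_T,\qquad\text{where }\Lambda'=44k\,\Lambda_{m-1}.\tag{4}$$

**Part 3 (Few types are active at a point).** Let $y\in Y_T$. By (3) and the Lipschitz bound on $r$,
$$15W\le r(y)\le33W,\qquad\rho(a_y,a)\le33W.\tag{5}$$
In particular,
$$\rho(g_T(y),a_y)\le42W\le3r(y).\tag{6}$$

For a given $y$, the first part of (5) leaves at most two values of $R$. Given $R$, every level of $a$ or $b$ is within $41W=82kR$ of the corresponding level of $a_y$. So each of the $2k$ integers in the type takes at most $165k$ values. Hence $y$ belongs to at most $2(165k)^{2k}$ of the sets $Y_T$.

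**Part 4 (Blending).** Start with $f(y)=a_y$ and process the types one at a time, in any order. We maintain
$$f(y)\in F_y,\qquad\rho(f(y),a_y)\le3r(y).\tag{7}$$

Consider a type $T$. By (5), (6) and (7), both $f(y)$ and $g_T(y)$ lie in the ball of radius $132W$ around $a$, for every $y\in Y_T$. Take the weights $\theta_l$ of Lemma 4 for this ball. Their index runs from $0$ to $528kW=1056k^2R$. Put
$$l(y)=1056k^2\min\big\{R,\ \max\{0,\ 2R-d(y,X_T)\}\big\},$$
and for $y\in Y_T$ replace $f(y)$ by
$$\tilde f(y)=(1-\theta_{l(y)})f(y)+\theta_{l(y)}\,g_T(y).$$
Outside $Y_T$ we have $l(y)=0$, and we keep $\tilde f(y)=f(y)$. Property (7) is preserved by (6) and convexity.

We claim that for all $x,y\in X$,
$$\rho(\tilde f(x),\tilde f(y))\le\max\{\rho(f(x),f(y)),\ \Lambda'd(x,y)\}+1056k^2\,d(x,y).\tag{8}$$
Note that $|l(x)-l(y)|\le1056k^2d(x,y)$.

- If $x,y\in Y_T$, first compare the mixtures at $x$ and $y$ with the same weight $\theta_{l(x)}$, using Lemma 3(1) and (4). Then change the weight at $y$ to $\theta_{l(y)}$, using Lemma 4.
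- If only $x$ lies in $Y_T$, then $l(y)=0$, and Lemma 4 gives $\rho(\tilde f(x),f(x))\le l(x)\le1056k^2d(x,y)$. The case of $y$ is symmetric.
- If neither lies in $Y_T$, neither value changes.

This proves (8).

**Part 5 (The final estimate).** Let $f$ be the function obtained after all types have been processed, and let $x\ne y$.

Suppose first that $x$ is wide and $d(x,y)\le R(x)$. When the type $T$ of $x$ is processed, the weight equals one at both $x$ and $y$. Their values become $g_T(x)$ and $g_T(y)$, which are within $\Lambda'd(x,y)$ of each other. By Part 3, at most $4(165k)^{2k}$ later updates affect $x$ or $y$. So (8) gives
$$\rho(f(x),f(y))\le\big(\Lambda'+4224k^2(165k)^{2k}\big)\,d(x,y)=\Lambda_m\,d(x,y).$$

Otherwise $r(x)\le64k\,d(x,y)$, since $d(x,y)\ge1$. By (3) and (7),
$$\rho(f(x),f(y))\le4r(x)+3r(y)+d(x,y)\le7r(x)+7d(x,y)\le455k\,d(x,y).$$
This is also at most $\Lambda_m\,d(x,y)$. ∎

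### D. Proof of Theorem 2

If an $\mathcal R$-private mechanism meets $K$, then $\mathcal M(v)\in K_v^s$ for all $s$, by induction. This proves the first claim. The last claim is Lemma 6.

Suppose that the algorithm accepts, and put $\Lambda(k)=2k\Lambda_{k-1}=k^{O(k)}$. If $h\equiv0$, then by Proposition 1 the set $\mathcal R$ is the diagonal. In that case $K_v^1=\bigcap_uK_u$, and a constant mechanism meets $K$.

Otherwise, for $t\in(0,1)$ let $\phi_t(p)=(1-t)p+t(1/k,\dots,1/k)$, and put $F_v=\phi_t(K_v)$. By Lemma 3(1) and Proposition 1,
$$\rho(\phi_t(p),\phi_t(q))\le\rho(p,q)\le D(p,q).$$
Hence $\phi_t(K_v^s)\subseteq F_v^s$ for all $s$, and Lemma 1 applies with $m=k-1$. By Proposition 1, it yields an $\mathcal R^{\Lambda(k)}$-private mechanism $\mathcal M_t$ with $\mathcal M_t(v)\in\phi_t(K_v)$.

The sets $K_v$ and $\mathcal R^{\Lambda(k)}$ are closed. So any limit point of $\mathcal M_t$ as $t\to0$ is an $\mathcal R^{\Lambda(k)}$-private mechanism that meets $K$. ∎

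### E. Proof of Theorem 1

By repeated use of Lemma 7, every set of at most $k^{2k}$ datasets is $\lambda$-feasible for $\lambda=(4k^{2k})^{k^{2k}}$. Equivalently, every such set is feasible for the privacy notion $\mathcal R^\lambda$. Theorem 2, applied to this notion, gives the result with $\gamma=\lambda\Lambda(k)$. ∎

### F. Proof of Theorem 3

We use the extension theorem of Borgs, Chayes, Smith and Zadik [11]. If distributions $p_v$, $v\in H$, satisfy $p_u\le e^{\varepsilon\operatorname{dist}(u,v)}p_v$ coordinatewise for all $u,v\in H$, then they extend to a $2\varepsilon$-DP mechanism on $V$.

**Part (a).** For normed spaces, the optimality of the analogous number is due to Shvartsman (see [13], [15]). Here we give an example on the hypercube.

Let $m=k-1$, let $A$ be a large integer, and let $\eta>0$ be small in terms of $A$ and $k$. Divide the coordinates of the hypercube into blocks of lengths $A,A^2,\dots,A^m$. For $\sigma\in\{\pm1\}^m$, let $x_\sigma$ be the dataset whose $i$-th block is constant and encodes $\sigma_i$. At $x_\sigma$ require
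$$\sum_{i=1}^m\sigma_iz_i\ge1,\qquad\text{where }z_i=\frac{p_i-1/k}{\eta A^i}.\tag{9}$$
Impose no requirement at other datasets.

An $\varepsilon'$-DP mechanism changes each probability by at most $\varepsilon'$ along an edge. So flipping $\sigma_i$ changes $z_i$ by at most $\varepsilon'/\eta$, and the average of $\sigma_iz_i$ over $\sigma$ is at most $\varepsilon'/(2\eta)$. Meeting (9) everywhere therefore requires $\varepsilon'\ge2\eta/m$.

A set of fewer than $2^m$ datasets misses some $x_\tau$. We serve all the other $x_\sigma$ by the doubling strategy of a gambler who reads $\sigma_m,\dots,\sigma_1$ in turn and bets against $\tau$. Put
$$z_i(\sigma)=\begin{cases}-\tau_i2^{m-i}&\text{if }\sigma_l=\tau_l\text{ for all }l>i,\\0&\text{otherwise.}\end{cases}$$
If $\sigma\ne\tau$ and $i$ is the largest index where they differ, the sum in (9) equals $2^{m-i}-\sum_{l>i}2^{m-l}=1$.

Set $p_i=1/k+\eta A^iz_i(\sigma)$ for $i\le m$, and let $p_k$ be the remaining probability. For small $\eta$, all these probabilities are at least $1/(2k)$.

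Let $i$ be the largest index where $\sigma$ and $\sigma'$ differ. Then $\operatorname{dist}(x_\sigma,x_{\sigma'})\ge A^i$, and $z_l(\sigma)=z_l(\sigma')$ for $l\ge i$. So each probability differs by at most $\eta2^mA^{i-1}$, and its logarithm differs by at most $2k\eta2^mA^{i-1}$. The extension theorem gives an $\varepsilon$-DP mechanism with $\varepsilon=4k\eta2^m/A$. For large $A$ we have $\gamma\varepsilon<2\eta/m$, which proves (a).

**Part (b).** Let $m=\lfloor k/2\rfloor$, and identify $2m$ of the outputs with the pairs $(i,b)\in\{1,\dots,m\}\times\{\pm1\}$.

The free product of $m$ groups of order two is residually finite. Hence it has a finite quotient, with generators $s_1,\dots,s_m$, whose Cayley graph $\mathcal C$ has girth greater than $N^2m$. Passing to a larger finite quotient if necessary, we obtain a homomorphism $\sigma$ to $\{\pm1\}^m$ under which $s_i$ flips exactly the $i$-th sign.

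We place $\mathcal C$ in a hypercube using its mod 2 homology cover, as in [21]. The datasets are the subsets of the edge set of $\mathcal C$. Fix a vertex $v_0$. Call a dataset $x$ *marked with endpoint $v$* if its set of vertices of odd degree is $\{v_0\}\triangle\{v\}$. For such an $x$, call the outputs $(i,\sigma_i(v))$, $1\le i\le m$, correct, and require their total probability to be at least $2/3$. Impose no requirement at unmarked datasets.

The symmetric difference of two marked datasets contains a path between their endpoints. So their Hamming distance is at least the distance between their endpoints in $\mathcal C$.

Consider at most $N$ marked datasets. Join each pair of their endpoints at distance less than $m$ by a shortest path. By the girth bound, the endpoints and these paths form a forest, and we root each of its trees. Let $w=\lceil m/4\rceil$. For a vertex $v$ of the forest, let $\mu(v)$ be the average of $\sigma$ over the first $w$ vertices of the path from $v$ to the root, repeating the root if needed. Define
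$$p_{(i,b)}(v)=\frac{1+b\,\mu_i(v)/2}{2m}.$$

The $l$-th ancestor of $v$ differs from $v$ in at most $l$ signs. Hence $\langle\sigma(v),\mu(v)\rangle\ge m-(w-1)\ge3m/4$, and the probability of a correct output is
$$\frac12+\frac{\langle\sigma(v),\mu(v)\rangle}{4m}\ge\frac{11}{16}>\frac23.$$
Along an edge of the forest, $\mu_i$ changes by at most $2/w$, so $\log p_{(i,b)}$ changes by at most $8/m$. For endpoints at distance at least $m$, the probability ratios are at most $3<e^8$. The extension theorem therefore gives an $\varepsilon$-DP mechanism with $\varepsilon=16/m$ that meets $K$ on the chosen datasets.

Now let $\mathcal M$ be $\varepsilon'$-DP and within distance $1/15$ of $K$ everywhere. Its average success probability $\alpha$ over all marked datasets is at least $3/5$. For each $i$, toggling the edge $\{v,vs_i\}$ is an involution of the marked datasets. It maps each one to a neighbor and flips $\sigma_i$. Apply privacy to the output $(i,\sigma_i(v))$ across this involution, average over the marked datasets, and sum over $i$. This gives $\alpha\le e^{\varepsilon'}(1-\alpha)$. Hence $\varepsilon'\ge\log(3/2)\ge m\varepsilon/40$. ∎

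### G. Proof of Theorem 4

We use the exponential mechanism [17], in the manner of the reductions from robustness to privacy [18]. Write $\mathrm{TV}$ for total variation distance, and let $\kappa=\max\{\mathrm{TV}(p,q):(p,q)\in\mathcal R\}$. Then $\mathrm{TV}\le\kappa D$ whenever $D$ is finite. If $\kappa=0$, Helly's theorem gives a constant mechanism, so assume $\kappa>0$.

We first compare $\mathcal R$ with pure DP. By post-processing, $\mathcal B$ contains a pair $(a,b)$ with $a-b=\kappa$. Averaging it with $(1-b,1-a)$ shows that $\big(\frac{1+\kappa}2,\frac{1-\kappa}2\big)\in\mathcal B$.

Suppose that all probability ratios of $p$ and $q$ are at most $e^{2\kappa}$. As in [20], the vectors
$$\frac{(1+\kappa)p-(1-\kappa)q}{2\kappa}\qquad\text{and}\qquad\frac{(1+\kappa)q-(1-\kappa)p}{2\kappa}$$
are then distributions, and sending outputs 1 and 2 to them turns the above binary pair into $(p,q)$. So $(p,q)\in\mathcal R$. If the ratios are at most $e^{n\kappa}$, the distributions proportional to $p^{1-l/n}q^{l/n}$, $0\le l\le n$, form a chain of such pairs. So $(p,q)\in\mathcal R^n$.

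Define
$$\Phi_v(p)=\max_{u\in V}\big(\mathrm{TV}(p,K_u)-2\kappa\operatorname{dist}(u,v)\big)\ \ge\ \mathrm{TV}(p,K_v).$$
This function is convex in $p$, and it changes by at most $2\kappa$ when $v$ moves to a neighbor.

Its minimum is zero. Indeed, take a solution on any $k$ or fewer datasets, and let $u^*$ be the one nearest to $v$. Then $\mathrm{TV}(p_{u^*},K_u)\le2\kappa\operatorname{dist}(u,v)$ for each of these datasets $u$, and Helly's theorem applies.

Let $\beta=(k-1)/\eta$, and let $\mathcal M(v)$ be the mean of the density on $\Delta$ proportional to $e^{-\beta\Phi_v}$. This mechanism is $4\beta\kappa$-DP, and hence $\mathcal R^{\lceil4\beta\rceil}$-private.

For accuracy we use a standard estimate (compare [19]). Put $Z(\beta)=\int_\Delta e^{-\beta\Phi_v}$. Shrinking $\Delta$ by a factor $t\in(0,1)$ toward a zero of $\Phi_v$ shows that $Z(\beta/t)\ge t^{k-1}Z(\beta)$. So $\beta^{k-1}Z(\beta)$ is nondecreasing, and differentiating gives $\mathbb E\,\Phi_v\le(k-1)/\beta=\eta$. By convexity, $\mathrm{TV}(\mathcal M(v),K_v)\le\eta$. ∎

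## IV. On the Generality of Privacy Notions

Our proofs use only the fact that $\operatorname{dist}$ is a metric with integer values. They therefore apply to every finite subset of an infinite connected graph, and Theorem 1 extends to such graphs by compactness of $\Delta^V$.

One might expect the theorem to follow from convexity alone, as Helly's theorem does. It does not. Without post-processing, the principle fails for three outputs, however many datasets are tested and however large the loss.

**Example 2.** For small $\eta>0$ and $k=3$, let
$$\mathcal R=\{(p,q):|p_2-q_2|\le\eta,\ \ |p_1-q_1|\le\eta(p_2+q_2)\}.$$
This set is closed, convex and symmetric, and it contains the diagonal. A chain of $n$ steps starting at $p_2=0$ changes $p_1$ by at most $n^2\eta^2$. By raising $p_2$ for $j$ steps and lowering it for $j$ steps, a chain can change $p_1$ by $2j^2\eta^2$.

Fix $N$ and $\gamma$, choose $j>(N+1)\gamma^2$, and take $\eta$ with $2j^2\eta^2+j\eta\le1$. On a path with $2j(N+1)$ edges, require $p_2=0$ everywhere, $p_1=0$ at one end, and $p_1=2j^2\eta^2$ at the other.

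Any $N$ vertices, together with the two ends, leave a gap of length at least $2j$. Making the entire change of $p_1$ across that gap shows that they are feasible. An $\mathcal R^\gamma$-private mechanism with $p_2=0$ everywhere changes $p_1$ by at most $2j(N+1)\gamma^2\eta^2<2j^2\eta^2$ along the path. So no such mechanism meets the specification.

Post-processing excludes this behavior because it reduces a privacy notion to a suitable pair, whose distance is additive, up to one step, along each coordinate.

## V. Extending to Large Output Spaces

The number of datasets in Theorem 1 is exact, and Theorems 3 and 4 determine the order of the privacy loss when a small fixed loss of accuracy is allowed. We have not determined the privacy loss when the specification must be met exactly. The lower bound is linear in $k$. Our upper bound is $k^{O(k)}$ when $k^{2k}$ datasets are tested, and it is doubly exponential for the optimal number $2^{k-1}$. These results are structural, and we make no claim that the mechanisms can be evaluated efficiently. It remains open whether a loss polynomial in $k$ suffices for all privacy notions.
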